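# Dividend barriers for funds with assets and liabilities under regime-dependent solvency requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fund whose assets and liabilities are correlated geometric Brownian motions modulated by an observed finite Markov chain, with growth rates below the discount rate. Dividends may not take the funding ratio below a solvency level that depends on the regime. Capital injections may be impossible, optional or compulsory. For every chain, a strategy with finitely many bands is shown to be optimal.

For funds that are profitable in every regime, we characterise the chains for which a barrier strategy is optimal whatever the other parameters: each regime must have at most one possible successor. In particular, barriers are always optimal with two regimes and can fail with three. For such funds without injections, or with compulsory injections at a common cost, we also determine exactly when the top dividend barrier is the larger of the solvency level and the unconstrained barrier. The two optimality theorems of Avanzi, Chen, Henriksen and Wong (2023) are recovered in the case of one regime.

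*Keywords:* Optimal dividends, Capital injections, Regime switching, Funding ratio, Solvency, Band strategies

*MSC classes:* 93E20, 91G05, 60J60

## 1. Introduction

### 1.1. Motivation and main contributions

Insurers and pension funds may distribute surplus only while their assets exceed their liabilities by a sufficient margin. Both the required margin and the dynamics of the balance sheet can change with the state of the economy. A natural response is to set one target funding ratio for each state and pay out any excess. This paper asks when such a rule is optimal.

Gerber and Shiu (2003) modelled assets and liabilities as correlated geometric Brownian motions, and Decamps et al. (2009) proved that a barrier $\beta_0^*$ on their ratio is optimal. Avanzi et al. (2023) added a solvency level $\alpha_1$ in the sense of Paulsen (2003). Their Theorem 2.5 shows that the barrier $\max\{\beta_0^*,\alpha_1\}$ is then optimal. Their Theorem 3.5 gives an optimal pair of barriers when injections are compulsory and there is no solvency level. Chen and Yang (2010) evaluated barrier strategies in a regime-switching version of the model.

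Two lines of work are closest to ours. The first has a solvency constraint but no switching. It includes Lindensjö and Lindskog (2020), with optional injections for Brownian motion, and Avanzi et al. (2026), with a general diffusion and a liquidation intensity. The second has switching but no solvency constraint. It includes Jiang and Pistorius (2012) and Zhu and Chen (2013), and, with compulsory injections, Mata López et al. (2023) and Noba (2026). In that setting barriers can fail because of a negative drift (Jiang and Pistorius, 2012) or a regime-dependent ruin level (Ferrari et al., 2022).

Combining the two features raises a new difficulty. Barrier optimality under switching usually rests on concavity, which survives averaging over the next regime. A binding solvency constraint destroys concavity, as is already visible in the first line of work. We replace it by a weaker property: the marginal value of assets is non-increasing once it is truncated from below at one. This property need not survive averaging, so the answer depends on the transition graph of the chain.

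Call $j\ne i$ a *successor* of $i$ if the chain can jump from $i$ to $j$. Assuming throughout that the discount rate exceeds all growth rates, we prove the following.

1. For every chain, a strategy with finitely many bands is optimal (Theorem 2.5).
2. Suppose that each regime has at most one successor. If assets grow at least as fast as liabilities in every regime, or if injections are compulsory, then a barrier strategy is optimal. Solvency levels and injection costs may depend on the regime (Theorem 3.3).
3. For every other chain, there are coefficients, profitable in all regimes, and a common solvency level for which no barrier strategy is optimal (Theorem 4.2).
4. Consider a fund that is profitable in all regimes, with no injections or with compulsory injections at a common cost. The larger of the solvency level and the unconstrained barrier is an upper bound for the top dividend barrier, and we identify exactly when it is attained (Theorem 5.1).

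With one regime, we also obtain the barrier conjecture of Avanzi et al. (2023, Remark 1.1) for a given solvency level, and the rescue conjecture in their Remark 3.1. The analogues of these two statements for Brownian motion are due to Lindensjö and Lindskog (2020) and Løkka and Zervos (2008).

Section 2 solves the problem for a general chain. Sections 3 and 4 prove the two halves of the characterisation. Section 5 locates the barriers.

### 1.2. The asset and liability process with regime switching

Let $I$ be a Markov chain on $\{1,\dots,N\}$ with transition rates $\lambda_{ij}$, $j\neq i$. Put $\lambda_{ii}=0$ and $\lambda_i=\sum_j\lambda_{ij}$. Let $(W_1,W_2)$ be an independent standard planar Brownian motion. We use the augmented filtration of $(I,W_1,W_2)$.

Without control, assets $X_1$ and liabilities $X_2$ satisfy
$$
\frac{dX_1}{X_1}=\mu_A(I)\,dt+\sigma_A(I)\,dW_1,\qquad
\frac{dX_2}{X_2}=\mu_L(I)\,dt+\sigma_L(I)\Big(\rho(I)\,dW_1+\sqrt{1-\rho(I)^2}\,dW_2\Big),
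$$
where $\sigma_A(i),\sigma_L(i)>0$ and $|\rho(i)|<1$. The discount rate is $\delta>0$, and we always assume
$$
r_i:=\delta-\mu_A(i)>0,\qquad q_i:=\delta-\mu_L(i)>0. \tag{1.1}
$$
We also write
$$
m_i=\mu_A(i)-\mu_L(i)=q_i-r_i,\qquad \sigma_i^2=\sigma_A(i)^2+\sigma_L(i)^2-2\rho(i)\sigma_A(i)\sigma_L(i),\qquad a_i(y)=\tfrac12\sigma_i^2y^2 .
$$
For a given $\delta$, every triple $(q_i,m_i,\sigma_i^2)$ with $q_i>\max\{m_i,0\}$ and $\sigma_i^2>0$ arises from some choice of coefficients.

## 2. The optimal strategy under regime-dependent solvency constraints

### 2.1. Model formulation

Fix a ruin level $\alpha_0>0$, solvency levels $\alpha_1(i)\in[\alpha_0,\infty)$, injection costs $\kappa_i\in(1,\infty]$ and a closure penalty $P\in[0,\infty]$ per unit of liabilities. If $P=\infty$, all $\kappa_i$ are assumed finite. The choice $\alpha_1\equiv\alpha_0$ means that there is no solvency constraint.

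A strategy $\pi=(D,E,\tau)$ consists of cumulative dividends $D$, cumulative injections $E$ and a stopping time $\tau$ at which the fund is closed. The processes $D,E$ are adapted, càdlàg and non-decreasing, with $D(0-)=E(0-)=0$ and $\Delta D\,\Delta E=0$. The controlled assets and the funding ratio are given by
$$
dX_1^\pi=X_1^\pi\big(\mu_A(I)\,dt+\sigma_A(I)\,dW_1\big)-dD+dE,\qquad Y=X_1^\pi/X_2 .
$$
The strategy is *admissible* if:

- $Y\ge\alpha_0$ up to time $\tau$, and $Y(\tau)=\alpha_0$ on $\{\tau<\infty\}$;
- $\tau=\infty$ if $P=\infty$;
- $\mathbb E\int_{[0,t\wedge\tau]}\kappa_{I(s)}\,dE(s)<\infty$ for all $t$, where $\infty\cdot0=0$;
- the solvency constraint $\int_{[0,\tau]}\mathbf 1_{\{Y(s)<\alpha_1(I(s))\}}\,dD(s)=0$ holds.

Its value from the initial state $(x_1,x_2,i)$ is
$$
J(x_1,x_2,i;\pi)=\limsup_{t\to\infty}\mathbb E\Big[\int_{[0,t\wedge\tau]}e^{-\delta s}\big(dD(s)-\kappa_{I(s)}dE(s)\big)-Pe^{-\delta\tau}X_2(\tau)\mathbf 1_{\{\tau\le t\}}\Big].
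$$
By scaling, the supremum over admissible strategies has the form $x_2V_i(y)$, where $y=x_1/x_2\ge\alpha_0$. A strategy is *optimal* if it attains the supremum from every initial state.

We name two special cases.

- **Problem (R):** $P=0$ and $\kappa_i\equiv\infty$. There are no injections, so the fund closes when $Y$ first reaches $\alpha_0$.
- **Problem (CI):** $P=\infty$ and $\kappa_i\equiv\kappa<\infty$. Injections are compulsory.

For $N=1$, Avanzi et al. (2023) study (R), and (CI) with $\alpha_1=\alpha_0$.

### 2.2. Verification lemma

For $f=(f_1,\dots,f_N)$ on $[\alpha_0,\infty)$, define
$$
(\mathscr Lf)_i=a_if_i''+m_iyf_i'-(q_i+\lambda_i)f_i+\sum_j\lambda_{ij}f_j .
$$
Put $Z(t)=e^{-\delta t}X_2(t)$, and suppose that each $f_i$ is $\mathscr C^1$ and piecewise $\mathscr C^2$. The Meyer–Itô formula (Protter, 2005, Section IV.7) gives, for $t\le\tau$,
$$
Z(t)f_{I(t)}(Y(t))=x_2f_i(y)+\int_0^tZ(s)(\mathscr Lf)_{I(s)}(Y(s))\,ds-\int_{[0,t]}e^{-\delta s}\tilde f(s)\,d(D-E)(s)+M(t). \tag{2.1}
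$$
Here $M$ is a local martingale starting at zero, and
$$\tilde f(s)=\int_0^1f'_{I(s)}\big(Y(s-)+\theta\Delta Y(s)\big)\,d\theta .$$
The process $Z$ is a supermartingale whose maximum over any bounded interval is square integrable. By (1.1), $\mathbb EZ(t)\to0$ and $\mathbb E\int_0^\infty q_{I(s)}Z(s)\,ds\le x_2$.

We call a Lipschitz function $f$ a *supersolution* if, for every $i$:

1. $f_i(\alpha_0)\ge-P$;
2. $f_i'\le\kappa_i$ a.e., and $f_i'\ge1$ a.e. on $(\alpha_1(i),\infty)$;
3. $(\mathscr Lf)_i\le0$ on $(\alpha_0,\infty)$ in the sense of distributions.

**Lemma 2.1.** *Every supersolution $f$ satisfies $f\ge V$.*

*Proof.* Let $\chi_\varepsilon$ be a smooth probability density supported in $(1,1+\varepsilon)$, and put
$$f_i^\varepsilon(y)=\int\theta^{-1}f_i(\theta y)\chi_\varepsilon(\theta)\,d\theta .$$
The operator $\mathscr L$ commutes with dilations. Hence $f^\varepsilon$ is smooth and satisfies Conditions 2 and 3 pointwise. It is bounded below, and $f^\varepsilon\to f$ pointwise.

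By the solvency constraint, $\widetilde{f^\varepsilon}\ge1$ holds $dD$-a.e. Also $\widetilde{f^\varepsilon}(s)\le\kappa_{I(s)}$. Localising $M$ in (2.1) and applying Fatou's lemma gives
$$
\mathbb E\Big[\int_{[0,t\wedge\tau]}e^{-\delta s}(dD-\kappa_I\,dE)+Z(t\wedge\tau)f^\varepsilon_{I(t\wedge\tau)}(Y(t\wedge\tau))\Big]\le x_2f_i^\varepsilon(y).
$$
On $\{\tau>t\}$ the second term is at least $-CZ(t)$ for a constant $C$, and $\mathbb EZ(t)\to0$. On $\{\tau\le t\}$ it is at least $-(P+o(1))Z(\tau)$ as $\varepsilon\to0$. Let $t\to\infty$ and then $\varepsilon\to0$. ∎

### 2.3. Band and barrier strategies

For each $i$, take disjoint sets $\mathcal D_i\subset[\alpha_1(i),\infty)$ and $\mathcal E_i\subset[\alpha_0,\infty)$. Each is to be a finite union of closed intervals, single points being allowed. We require that $\mathcal D_i$ be unbounded, that $\mathcal E_i=\emptyset$ if $\kappa_i=\infty$, and that $\alpha_0\in\mathcal E_i$ if $P=\infty$. The components of $(\alpha_0,\infty)\setminus(\mathcal D_i\cup\mathcal E_i)$ are called *gaps*.

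In regime $i$, the corresponding *band strategy* acts as follows.

- From a point of $\mathcal D_i$, pay dividends down to the left end of its component, and continue in the gap below.
- From a point of $\mathcal E_i$, inject up to the right end of its component, and continue in the gap above.
- In a gap, reflect $Y$ at the upper end if that end is in $\mathcal D_i$, and at the lower end if that end is in $\mathcal E_i$. On reaching a non-reflecting end, apply the rule for that point.
- Whenever $Y=\alpha_0\notin\mathcal E_i$, close the fund.

Within a gap, $\log Y$ is a Brownian motion with drift, with Skorokhod reflection at zero, one or two ends. After a move downwards, the new gap has a reflecting upper end, so any further move in that regime is also downwards. The same applies to moves upwards. Thus finitely many moves occur between two switches, and the strategy is well defined.

A *barrier strategy* is a band strategy in which, for every $i$, $\mathcal D_i=[\beta_i,\infty)$ and $\mathcal E_i$ is either empty or an interval $[\alpha_0,\gamma_i]$.

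**Lemma 2.2.** *Band strategies are admissible. There is a constant $C_0>0$ such that*
$$y-C_0\le V_i(y)\le y. \tag{2.2}$$
*Let $\bar\alpha=\max_i\alpha_1(i)$. If $P<\infty$, then $C_0$ depends only on $\bar\alpha$ and $P$. If $P=\infty$, it depends only on $\alpha_0$, $\bar\alpha$, $\max_i\kappa_i$ and an upper bound for the ratios $(\sigma_i^2+|m_i|)/q_i$.*

*Proof.* Under a band strategy, $Y(t)$ lies in a fixed compact interval for $t\ge0$, so $M$ in (2.1) is a martingale. Choose $h_i\in\mathscr C^2$ with $h_i'=1$ on $\mathcal D_i$ and $h_i'=-1$ on $\mathcal E_i$. Then
$$
\mathbb E\int_{[0,\tau]}e^{-\delta s}\,d(D+E)\le x_2\Big(h_i(y)+\max_j\sup|h_j|+\max_j\sup|(\mathscr Lh)_j|/q_j\Big), \tag{2.3}
$$
with suprema over that interval. This proves admissibility.

The function $f_i(y)=y$ is a supersolution, since $(\mathscr Lf)_i=-r_iy$. This gives the upper bound.

For the lower bound, take $\mathcal D_i=[\bar\alpha+1,\infty)$. If $P<\infty$, take $\mathcal E_i=\emptyset$, which gives $C_0=\bar\alpha+1+P$. If $P=\infty$, take $\mathcal E_i=\{\alpha_0\}$ and use (2.3), after the initial dividend, to bound the injections. The same $h$ serves in all regimes, so the terms involving $\lambda_{ij}$ cancel. ∎

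### 2.4. The candidate value function

We construct the candidate by Perron's method. For $U\in\mathscr C^1$, write
$$
\mathcal D_i=\{y\ge\alpha_1(i):U_i'(y)=1\},\quad \mathcal E_i=\{y\ge\alpha_0:U_i'(y)=\kappa_i\},\quad \mathcal C_i=(\alpha_0,\infty)\setminus(\mathcal D_i\cup\mathcal E_i), \tag{2.4}
$$
$$
g_i=\sum_j\lambda_{ij}U_j,\qquad \Phi_{i,c}(y)=m_icy-(q_i+\lambda_i)U_i(y)+g_i(y).
$$
On an interval where $U_i'\equiv c$, we have $\Phi_{i,c}=(\mathscr LU)_i$. On an interval where $(\mathscr LU)_i=0$, the function $U_i$ is $\mathscr C^2$ up to the endpoints, and
$$
\Phi_{i,c}(y)=-a_i(y)U_i''(y)\quad\text{whenever }U_i'(y)=c. \tag{2.5}
$$
At an endpoint the second derivative is one-sided.

**Lemma 2.3.** *There is a supersolution $U\in\mathscr C^1([\alpha_0,\infty))$ such that, for every $i$:*

*(a) $(\mathscr LU)_i=0$ on $\mathcal C_i$;*

*(b) if $\alpha_0\notin\mathcal E_i$, then $P<\infty$ and $U_i(\alpha_0)=-P$;*

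*(c) $\mathcal D_i\supset[\bar y,\infty)$ for some $\bar y<\infty$.*

*Proof.* Assume first that all $\kappa_i$ are finite.

*Step 1: construction.* Let $U$ be the pointwise infimum of all supersolutions $f$ with $f_i(y)\le y$ for all $i$. By Lemmas 2.1 and 2.2, each such $f$ obeys the bounds (2.2). Condition 3 then gives
$$(y^{2m_i/\sigma_i^2}f_i')'\le C\quad\text{on }(\alpha_0,\bar\alpha+1),$$
with $C$ independent of $f$. Since $f_i'\ge1$ above $\bar\alpha$, this bounds $f_i'$ from below uniformly. Also $f_i'\le\kappa_i$. Hence $U$ is Lipschitz and satisfies Conditions 1 and 2 and the bounds (2.2).

With $g_i$ built from $U$, put
$$L_i\varphi=a_i\varphi''+m_iy\varphi'-(q_i+\lambda_i)\varphi+g_i .$$
We use the classical reduction to concavity (see Dayanik and Karatzas, 2003). Let $\varphi_0$ be a $\mathscr C^2$ solution of $L_i\varphi_0=0$, and let $\xi_-<0<\xi_+$ solve $\frac12\sigma_i^2\xi(\xi-1)+m_i\xi=q_i+\lambda_i$. Write
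$$\varphi(y)=\varphi_0(y)+y^{\xi_-}k(y^{\xi_+-\xi_-}).$$
Then $L_i\varphi$ is a positive multiple of $k''$. So $L_i\varphi\le0$ means that $k$ is concave, and $L_i\varphi=0$ means that $k$ is affine.

Every $f$ in our family has $L_if_i\le(\mathscr Lf)_i\le0$. An infimum of concave functions is concave, so $U$ is a supersolution. By minimality, the following holds.

(∗) If a Lipschitz function $\varphi\le U_i$ satisfies Conditions 1 and 2 for regime $i$, and $L_i\varphi\le0$, then $\varphi=U_i$.

Indeed, replacing $U_i$ by $\varphi$ can only decrease the other rows of $\mathscr LU$.

*Step 2: differentiability.* By concavity, the one-sided derivatives satisfy $U_i'(y_0-)\ge U_i'(y_0+)$ at each $y_0>\alpha_0$. Suppose the inequality is strict, and take $c$ strictly between the two values. Then $c<\kappa_i$, and $c>1$ if $y_0\ge\alpha_1(i)$.

Solve $L_i\varphi=0$ with $\varphi(y_0)=U_i(y_0)$ and $\varphi'(y_0)=c$. On a small closed interval around $y_0$, the function $\varphi$ satisfies Condition 2 strictly, and $\varphi>U_i$ except at $y_0$. For small $\varepsilon>0$, replace $U_i$ on this interval by $\min\{U_i,\varphi-\varepsilon y^{\xi_+}\}$. This leaves $U_i$ unchanged near the ends and contradicts (∗).

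A differentiable concave function is $\mathscr C^1$. Since $U_i$ is also Lipschitz, $U_i\in\mathscr C^1([\alpha_0,\infty))$.

*Step 3: proof of (b).* Suppose that $U_i'(\alpha_0)<\kappa_i$ and $U_i(\alpha_0)>-P$. Apply the construction of Step 2 on an interval to the right of $y_0=\alpha_0$, with $\max\{1,U_i'(\alpha_0)\}<c<\kappa_i$. Condition 1 is preserved for small $\varepsilon$, which again contradicts (∗).

*Step 4: proof of (a).* Let $y_0\in\mathcal C_i$, so that Condition 2 is strict near $y_0$. On a short interval around $y_0$, replace the concave function corresponding to $U_i$ by its chord. As the interval shrinks, the derivative of the modified $U_i$ on it tends uniformly to $U_i'(y_0)$. So Condition 2 is preserved on a sufficiently short interval. By (∗) the replacement changes nothing, that is, $L_iU_i=0$ near $y_0$.

*Step 5: proof of (c).* Suppose that $U_i'(y_0)>1$. Take $c\in(1,U_i'(y_0))$ so close to $1$ that $m_ic-q_i\le-r_i/2$. Since $U_i(y)\le y$, there is a first $y_1>y_0$ with $U_i'(y_1)=c$. Then $y_1\in\mathcal C_i$ and $U_i''(y_1)\le0$. By (2.5) and the bounds (2.2),
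$$0\le\Phi_{i,c}(y_1)\le-\tfrac12r_iy_1+(q_i+\lambda_i)C_0 .$$
So (c) holds with $\bar y=\bar\alpha+2C_0\max_i(q_i+\lambda_i)/r_i$.

*Step 6: infinite costs.* If some $\kappa_i=\infty$, then $P<\infty$. Replace each infinite cost by $K>2$ and construct $U$ as above. The constants $C_0$ and $\bar y$ do not depend on $K$.

Suppose that $U_i'$ attains $K$ in one of the modified regimes. Then there is an interval $(y_1,y_2)\subset\mathcal C_i\cap[\alpha_0,\bar y]$ with $U_i'(y_1)=K$, $U_i'(y_2)=2$ and $U_i'\ge2$ in between. By (a), $|U_i''|\le CU_i'$ there, with $C$ independent of $K$. Hence
$$K-2\le C\big(U_i(y_2)-U_i(y_1)\big)\le C(\bar y+C_0).$$
For large $K$, therefore, $U_i'<K$ in all the modified regimes. This $U$ has the required properties for the original costs. ∎

### 2.5. Verification of optimality

It remains to show that the sets (2.4) define a band strategy. The leading-order argument below is in the spirit of proofs that complementarity systems switch finitely often (Shen and Pang, 2005).

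**Lemma 2.4.** *For $U$ as in Lemma 2.3, each $\mathcal C_i$ has finitely many components.*

*Proof.* Otherwise components accumulate on one side of some $y_*\in[\alpha_0,\bar y]$. Let $O_t$ be the open interval of length $t$ adjacent to $y_*$ on that side. We take $t$ small, so that $O_t$ contains no solvency level.

Let $A\ne\emptyset$ be the set of regimes whose components accumulate at $y_*$ from this side. For $i\notin A$ and small $t$, either $O_t\subset\mathcal C_i$ or $U_i$ is affine on $O_t$. Let $B$ be the set of regimes of the first kind.

For $i\in A$, continuity gives $c_i:=U_i'(y_*)\in\{1,\kappa_i\}$. For small $t$, the function $U_i'-c_i$ vanishes on $O_t\setminus\mathcal C_i$ and has a fixed strict sign on $O_t\cap\mathcal C_i$. (If $c_i=1$, then $O_t$ meets $\mathcal D_i$ and so lies above $\alpha_1(i)$.) At the two ends of a component inside $O_t$, the values of $U_i''$ therefore have opposite weak signs. By (2.5),
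$$\Phi_{i,c_i}\text{ has a zero in every }O_t,\qquad i\in A. \tag{2.6}$$

Define $\bar U$ near $y_*$ as follows. For $i\notin B$, let $\bar U_i$ be the tangent line of $U_i$ at $y_*$. For $i\in B$, solve the linear system $(\mathscr L\bar U)_i=0$ with the same values and first derivatives as $U$ at $y_*$. Then $\bar U$ and $\Psi_i:=(\mathscr L\bar U)_i$ are analytic near $y_*$. Put
$$
e(t)=\max_i\sup_{O_t}|U_i'-\bar U_i'|,\qquad \psi(t)=\max_{i\in A}\sup_{O_t}|\Psi_i| .
$$
On $O_t$ we have $|U_j-\bar U_j|\le te(t)$ for all $j$. Hence
$$a_i(U_i-\bar U_i)''=-\Psi_i+O(e(t))\quad\text{on }O_t\cap\mathcal C_i.$$
Integrate from $y_*$ if $i\in B$, and from the end of the component nearer to $y_*$ if $i\in A$. At these starting points $U_i'=\bar U_i'$. We obtain $e(t)\le Ct(\psi(t)+e(t))$, and so $e(t)\le2Ct\psi(t)$ for small $t$.

If all $\Psi_i$, $i\in A$, vanish identically, then $e(t)=0$, which contradicts $A\neq\emptyset$. Otherwise choose $i\in A$ for which $\Psi_i$ has the smallest order of vanishing $n\ge0$ at $y_*$. Then $e(t)=O(t^{n+1})$, and
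$$\Phi_{i,c_i}(y)=\Psi_i(y)+O(|y-y_*|^{n+2}).$$
This has no zero in $O_t$ for small $t$, which contradicts (2.6). ∎

**Theorem 2.5.** *Under (1.1), and for every chain, $V$ is the smallest supersolution. It is $\mathscr C^1$ and piecewise $\mathscr C^2$, and it has properties (a)–(c) of Lemma 2.3. The band strategy given by (2.4) with $U=V$ is optimal.*

*Proof.* By Lemmas 2.3 and 2.4, $U$ is piecewise $\mathscr C^2$ and (2.4) defines a band strategy. Apply (2.1) to $U$ along this strategy.

The time integral vanishes by (a), since $Y$ spends zero time at the ends of the gaps. We have $\tilde U=1$ $dD$-a.e. and $\tilde U=\kappa_I$ $dE$-a.e. At closure, $U=-P$ by (b). Finally, $M$ is a martingale, $Y$ is bounded and $\mathbb EZ(t)\to0$.

So the strategy has value $x_2U_i(y)$, and $U\le V$. Lemma 2.1 gives the reverse inequality and the minimality of $V$. ∎

From now on the notation (2.4) refers to $U=V$, and $u_i=V_i'$. Each $u_i$ is continuous and bounded.

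## 3. When each regime has at most one successor

In this section we assume that
$$
m_i\ge0\text{ for all }i,\qquad\text{or}\qquad P=\infty. \tag{3.1}
$$

### 3.1. Crossings of the marginal value

The next lemma shows that a rise of $u_i$ through a level above one must be inherited from the regimes that follow $i$. Tracking sign changes is a classical idea going back to Sturm. For cyclically coupled systems, see Mallet-Paret and Smith (1990).

**Lemma 3.1.** *Assume (3.1). Let $1<c\le c'$ and $y<y'$ satisfy $u_i(y)<c$ and $u_i(y')>c'$. Then there are $z<z'$ with*
$$g_i'(z)<(r_i+\lambda_i)c,\qquad g_i'(z')>(r_i+\lambda_i)c' .$$

*Proof.* Note that $c'<\kappa_i$. Let $y_1<y_2$ be the ends of the component of $\{u_i<c\}$ containing $y$. Let $y_3<y_4$ be the ends of the component of $\{u_i>c'\}$ containing $y'$. Then $\alpha_0<y_2\le y_3$ and $y_4<\infty$.

The points $y_2,y_3,y_4$ lie in $\mathcal C_i$. The signs of $u_i'$ there, together with (2.5), give
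$$\Phi_{i,c}(y_2)\le0,\qquad\Phi_{i,c'}(y_3)\le0\le\Phi_{i,c'}(y_4).$$
If $y_1>\alpha_0$, we get $\Phi_{i,c}(y_1)\ge0$ in the same way. If $y_1=\alpha_0$, then $\alpha_0\notin\mathcal E_i$, so $P<\infty$ and $V_i(\alpha_0)=-P$. By (3.1),
$$
\Phi_{i,c}(\alpha_0)=m_ic\alpha_0+q_iP+\sum_j\lambda_{ij}\big(V_j(\alpha_0)+P\big)\ge0 .
$$
The mean value theorem now gives $z\in(y_1,y_2)$ with $\Phi_{i,c}'(z)\le0$, and $z'\in(y_3,y_4)$ with $\Phi_{i,c'}'(z')\ge0$. For any level $c$,
$$
\Phi_{i,c}'=g_i'-(r_i+\lambda_i)c-(q_i+\lambda_i)(u_i-c). \tag{3.2}
$$
Since $u_i(z)<c$ and $u_i(z')>c'$, the claim follows. ∎

Two consequences hold for every chain. The first is the counterpart, in our model, of the concavity used by Jiang and Pistorius (2012).

**Lemma 3.2.** *Assume (3.1).*

*(a) If $\alpha_1\equiv\alpha_0$, then every $V_i$ is concave, and a barrier strategy is optimal.*

*(b) If $\kappa_i\equiv\kappa$, then $\mathcal E_i\subset\{\alpha_0\}$ for every $i$.*

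*Proof.* (a) Let $\Delta$ be the maximum of $u_i(y')-u_i(y)$ over $i$ and $y\le y'$. It is attained, by Lemma 2.3(c). Suppose that $\Delta>0$. Since $u_i\ge1$, Lemma 3.1 applies at a maximiser, with any $u_i(y)<c\le c'<u_i(y')$. It gives
$$\lambda_i\Delta\ge g_i'(z')-g_i'(z)>(r_i+\lambda_i)(c'-c).$$
Letting $c'-c\uparrow\Delta$ contradicts $r_i>0$. So each $u_i$ is non-increasing, and the sets (2.4) are of barrier form.

(b) We may assume $\kappa<\infty$. Suppose that $u_i(y)<\kappa=u_i(y')$ for some $y<y'$. Lemma 3.1 with $c=c'$ close to $\kappa$ contradicts $g_i'\le\lambda_i\kappa$. So $\mathcal E_i$ is empty or equals $[\alpha_0,\gamma]$.

Suppose that $\gamma>\alpha_0$. By (3.2), $\Phi_{i,\kappa}'<0$ on $(\alpha_0,\gamma)$. By (2.5), $\Phi_{i,\kappa}(\gamma)=-a_i(\gamma)u_i'(\gamma+)\ge0$. Hence $(\mathscr LV)_i=\Phi_{i,\kappa}>0$ on $(\alpha_0,\gamma)$, which is impossible. ∎

### 3.2. Optimality of barriers

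**Theorem 3.3.** *Assume (1.1) and (3.1), and suppose that each regime has at most one successor. Then, for all solvency levels and injection costs, $\max\{V_i',1\}$ is non-increasing for every $i$, and a barrier strategy is optimal.*

*Proof.* Say that $u_i$ *rises through* $c$ if $u_i(y)<c<u_i(y')$ for some $y<y'$. Suppose this happens for some $c>1$, and apply Lemma 3.1 with $c'=c$.

Then $g_i'$ is not constant, so $i$ has a successor $j$. As it has only one, $g_i'=\lambda_iu_j$. Thus $u_j$ rises through $c(1+r_i/\lambda_i)$.

The argument can be repeated indefinitely. Each step multiplies the level by at least $1+\min_{k:\lambda_k>0}r_k/\lambda_k>1$. This contradicts the boundedness of $u$.

So no $u_i$ rises through a level above one, which means that $\max\{u_i,1\}$ is non-increasing. Since $u_i\ge1$ on $[\alpha_1(i),\infty)$, the set $\mathcal D_i$ is a half-line. Likewise $\mathcal E_i$ is empty or an interval starting at $\alpha_0$. Theorem 2.5 completes the proof. ∎

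**Remark 3.1.** The theorem covers every chain with two regimes, cycles of any length, and one-way sequences such as the staged introduction of a capital standard. It also covers cycles whose stages have Erlang durations, provided that the phases are observed.

## 4. When some regime has two successors

We now show that the condition on the chain cannot be weakened. Fix a chain in which some regime has at least two successors. Label that regime $1$ and one of its successors $2$, so that
$$p:=\lambda_{12}/\lambda_1\in(0,1).$$
Fix also $\delta$, $\alpha_0$, $P$ and a common cost $\kappa$.

In the construction, assets held below the solvency level are almost worthless in regime 2, while the other successors reward a buffer slightly above that level. No single barrier in regime 1 can serve both prospects.

### 4.1. Choice of the coefficients

Let $v$ be the value function of a one-regime model with $m>0$, the given $P$ and $\kappa$, and no solvency constraint. By Lemma 3.2(a), there is $b$ with $v'>1$ on $[\alpha_0,b)$ and $v'=1$ on $[b,\infty)$. We have $b>\alpha_0$. Otherwise Lemma 2.3(b) would give $\mathscr Lv(\alpha_0+)=m\alpha_0+qP>0$.

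Choose the common solvency level $\alpha\in(\alpha_0,b)$ so close to $b$ that
$$p/2+(1-p)v'(\alpha)<1.$$
The barrier $b$ respects this level, so $v$ is also the value function under the constraint. Choose $\eta>0$ such that $H:=[\alpha e^{-\eta},\alpha e^{2\eta}]\subset(\alpha_0,b)$. Put
$$
G(y)=\frac{\lambda_1}{q_1+\lambda_1}\Big(p\,(y-\alpha)^++(1-p)v(y)\Big),\qquad A_\pm=G'(\alpha\pm).
$$
Since $\min_Hv'>1$, we can fix $q_1>0$ so small that, for some $c_0>0$,
$$
G'\ge1+c_0\ \text{ on }(\alpha,\alpha e^{2\eta}],\qquad A_++A_-<2. \tag{4.1}
$$
Finally, for a small parameter $\ell>0$, set
$$m_1=\tfrac12\sigma_1^2=(q_1+\lambda_1)\ell^2<q_1. \tag{4.2}$$

**Lemma 4.1.** *For each such $\ell$, the coefficients of the regimes $j\ge2$ can be chosen with $q_j>m_j>0$ so that $\hat g:=g_1/(q_1+\lambda_1)$ satisfies $|\hat g-G|\le\ell^2$ on $H$. The constant $C_0$ in (2.2) can be taken independent of $\ell$.*

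*Proof.* In all the models below, the ratios $(\sigma^2+m)/q$ have a common bound. So one constant $C_0$ serves for all of them.

For $k>1$, let $v_k$ be the one-regime value function with solvency level $\alpha$, $q=1$ and $m=\sigma^2/2=k^{-2}$. Its operator annihilates $y^{\pm k}$. Consider the $\mathscr C^1$ function equal to $(\alpha/k)(y/\alpha)^k$ below $\alpha$ and to $\alpha/k+y-\alpha$ above. It is a supersolution, because above $\alpha$ the operator gives
$$-(1-k^{-2})(y-\alpha)+\alpha(k^{-2}-k^{-1})\le0.$$
Hence $v_k\le(y-\alpha)^++\alpha/k$.

On the other hand, $v_k+C_0(y/\alpha_0)^{-k}$ satisfies Condition 3 and is non-negative at $\alpha_0$ and for large $y$. By the maximum principle it is non-negative everywhere. Together with $v_k'\ge1$ above $\alpha$, this shows that $v_k\to(y-\alpha)^+$ uniformly on $H$ as $k\to\infty$.

Put $v^{(2)}=v_k$, and $v^{(j)}=v$ for $j\ge3$. Give regime $j$ the triple $(q,m,\sigma^2)$ of $v^{(j)}$, multiplied by a large number $n$. This multiplication leaves the one-regime supersolutions unchanged, and hence also the one-regime value function.

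Let $\varepsilon_j=\lambda_jC_0/q_j$, which tends to zero as $n\to\infty$. By (2.2),
$$|g_j-\lambda_jV_j|\le q_j\varepsilon_j,\qquad|g_j-\lambda_jv^{(j)}|\le q_j\varepsilon_j .$$
The first bound makes $V_j+\varepsilon_j$ a supersolution of the one-regime problem. So $v^{(j)}\le V_j+\varepsilon_j$.

The second bound gives $L_j(v^{(j)}+\varepsilon_j)\le0$, with $L_j$ as in the proof of Lemma 2.3. Replacing $V_j$ by $\min\{V_j,v^{(j)}+\varepsilon_j\}$ therefore yields a supersolution of the full problem. By Lemma 2.1, $V_j\le v^{(j)}+\varepsilon_j$.

It now suffices to take $k$ large and then $n$ large. ∎

### 4.2. Failure of barrier strategies

**Theorem 4.2.** *Suppose that some regime has at least two successors. Fix $\delta>0$, $\alpha_0>0$, $P\in[0,\infty]$ and a common cost $\kappa\in(1,\infty]$, finite if $P=\infty$. Then there are coefficients with $\delta>\mu_A(i)>\mu_L(i)$ for all $i$, and a common solvency level $\alpha>\alpha_0$, for which no barrier strategy is optimal.*

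*Proof.* Use the coefficients of Section 4.1. Suppose that a barrier strategy is optimal along a sequence $\ell\to0$. Let $\beta\ge\alpha$ be its dividend barrier in regime 1.

Apply (2.1) with $f=V$ along this strategy, starting in regime 1 from a large ratio. The difference $x_2V_1-J$ is a sum of non-negative terms, arising from the time integral, the dividends, the injections and the closure. All of them must vanish.

The initial dividend forces $u_1=1$ on $[\beta,\infty)$. An injection barrier in regime 1, if there is one, is used with positive probability before the first switch. It must therefore lie in $\mathcal E_1$, and so equals $\alpha_0$ by Lemma 3.2(b). Also, with positive probability, the ratio spends time in any given subinterval of $(\alpha_0,\beta)$ before the first switch. Hence $(\mathscr LV)_1=0$ on $(\alpha_0,\beta)$.

Put $w(x)=V_1(\alpha e^x)$. By (4.2), this equation reads
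$$\ell^2w''(x)-w(x)+\hat g(\alpha e^x)=0. \tag{4.3}$$
Suppose that (4.3) holds between $0$ and $\pm\eta$. There $w$ and $\ell^2w''$ are bounded uniformly in $\ell$, by (2.2). Hence so is $\ell w'$. Integrating the derivative of $(w\pm\ell w')e^{\mp x/\ell}$ and using Lemma 4.1, we obtain
$$
w(0)\pm\ell w'(0)=\frac1\ell\int_0^\eta\hat g(\alpha e^{\pm x})e^{-x/\ell}\,dx+O(e^{-\eta/\ell})=G(\alpha)\pm\ell\alpha A_\pm+o(\ell). \tag{4.4}
$$
The identity with the minus sign always holds, since $\beta\ge\alpha$.

*Case 1: $\beta\ge\alpha e^\eta$.* Both identities hold. Subtracting them gives
$$u_1(\alpha)=w'(0)/\alpha=\tfrac12(A_++A_-)+o(1).$$
By (4.1) this is less than one for small $\ell$, contrary to Condition 2.

*Case 2: $\alpha\le\beta<\alpha e^\eta$.* Consider
$$\Phi:=\Phi_{1,1}=(q_1+\lambda_1)(\ell^2y-V_1+\hat g).$$
On $(\beta,\infty)$ we have $\Phi=(\mathscr LV)_1\le0$.

If $\beta>\alpha$, then $u_1\ge1$ just below $\beta$. So $u_1'(\beta-)\le0$, and (2.5) gives $\Phi(\beta)\ge0$. If $\beta=\alpha$, then $w'(0)=\alpha$, and (4.4) with the minus sign gives $\Phi(\beta)=o(1)$. In both situations, (4.1) yields
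$$
\frac{\Phi(\alpha e^{2\eta})}{q_1+\lambda_1}\ge\int_\beta^{\alpha e^{2\eta}}(G'(y)-1)\,dy+o(1)\ge c_0\alpha(e^{2\eta}-e^\eta)+o(1).
$$
This is positive for small $\ell$, a contradiction. ∎

**Remark 4.1.** Theorems 3.3 and 4.2 together give the announced characterisation. A chain admits an optimal barrier strategy for all profitable coefficients and all solvency levels if and only if each regime has at most one successor. This holds separately for (R), for (CI) and for optional injections. By Lemma 3.2(a), the failure disappears when the solvency constraint is removed.

## 5. The optimal barriers

### 5.1. Comparison with the unconstrained barriers

Consider (R) or (CI), with an arbitrary chain and $m_i>0$ for all $i$. Let $V^0$ be the value function without a solvency constraint. Write $u_i^0=(V_i^0)'$, and let $b_i$ be its dividend barriers, given by Lemma 3.2(a).

In the constrained problem, let $\beta_i$ be the left end of the unbounded component of $\mathcal D_i$. Under the hypothesis of Theorem 3.3, this is the optimal dividend barrier.

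**Theorem 5.1.** *In (R) or (CI), with $\delta>\mu_A(i)>\mu_L(i)$ for all $i$, we have $u_i\le u_i^0$ and*
$$\alpha_1(i)\le\beta_i\le\max\{\alpha_1(i),b_i\}.$$
*The upper bound on $\beta_i$ is attained if and only if $\alpha_1(i)\ge b_i$, or $\alpha_1(k)\le b_k$ for every regime $k$ accessible from $i$.*

*Proof.* *Step 1: preliminaries.* By Lemma 3.2(b), every gap has its right end in $\mathcal D_i$ and its left end in $\mathcal D_i\cup\{\alpha_0\}$.

Each regime has a first gap $(\alpha_0,d_i)$, with $d_i\ge\alpha_1(i)$. In (CI) this holds because $\alpha_0\in\mathcal E_i$. In (R), having $u_i=1$ near $\alpha_0$ would give $(\mathscr LV)_i(\alpha_0+)=m_i\alpha_0>0$. For the same reasons, $b_i>\alpha_0$.

Next, smooth fit holds:
$$\beta_i>\alpha_1(i)\ \Longrightarrow\ u_i'(\beta_i-)=0. \tag{5.1}$$
Indeed, $u_i\ge1$ just below $\beta_i$ gives $u_i'(\beta_i-)\le0$, while (2.5) gives $-a_i(\beta_i)u_i'(\beta_i-)=(\mathscr LV)_i(\beta_i+)\le0$. Applied to the unconstrained problem, (5.1) shows that $V^0\in\mathscr C^2$.

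Let $F_i=(\mathscr LV^0)_i$. It vanishes on $[\alpha_0,b_i]$. On $[b_i,\infty)$ it is non-positive, and it is concave because $V_i^0$ is affine there and every $V_j^0$ is concave. Hence $F_i'\le0$.

*Step 2: comparison.* Let $\theta=\max_{i,y}u_i(y)/u_i^0(y)\ge1$ and $w_i=\theta u_i^0-u_i\ge0$. Differentiating the equations on a gap of the constrained problem gives
$$
(a_iw_i')'+m_iyw_i'-(r_i+\lambda_i)w_i=\theta F_i'-\sum_j\lambda_{ij}w_j\le0. \tag{5.2}
$$
By the strong maximum principle and Hopf's lemma, if $w_i$ and $w_i'$ vanish together at a point of the closed gap, then $w_i$ vanishes on all of it.

Suppose that $\theta>1$, and take $i,y_0$ with $w_i(y_0)=0$. Then $u_i(y_0)>1$, so either $y_0$ lies in a gap or $y_0=\alpha_0$. In the first case $w_i'(y_0)=0$.

The second case cannot occur in (CI), where $u_i(\alpha_0)=u_i^0(\alpha_0)=\kappa$. In (R), all value functions vanish at $\alpha_0$. The equations then give $a_iw_i'+m_i\alpha_0w_i=0$ there, so again $w_i'(y_0)=0$.

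Thus $w_i$ vanishes at the right end of a gap. But there $u_i=1<\theta u_i^0$, a contradiction. Hence $\theta=1$, so $u_i\le u_i^0$, and the bounds on $\beta_i$ follow.

*Step 3: sufficiency.* If $\alpha_1(i)\ge b_i$, the two bounds coincide. If $\alpha_1(k)\le b_k$ for all $k$ accessible from $i$, then the unconstrained optimal strategy is admissible from regime $i$. So $V_i=V_i^0$ and $\beta_i=b_i$.

*Step 4: necessity.* Suppose that $\alpha_1(i)<b_i=\beta_i$. By (5.1), $w_i$ and $w_i'$ vanish at $b_i$, so $w_i=0$ on the top gap. Since $u_i^0>1$ below $b_i$, the left end of that gap is not in $\mathcal D_i$. It is therefore $\alpha_0$.

If $w_k$ vanishes near $\alpha_0$, then it vanishes on $(\alpha_0,d_k)$. By (5.2), $F_k'=0$ on this interval, and $w_j=0$ there for each successor $j$ of $k$. By induction, $F_k'=0$ on $(\alpha_0,d_k)$ for every $k$ accessible from $i$.

Suppose that one such $k$ has $\alpha_1(k)>b_k$. On the non-empty interval $O=(b_k,d_k)$ we have $u_k^0=1$ and $F_k'=0$. Now, whenever $u_l^0\equiv c\ge1$ and $F_l'=0$ on $O$,
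$$\sum_j\lambda_{lj}u_j^0=(r_l+\lambda_l)c\quad\text{on }O.$$
All $u_j^0$ are non-increasing. So $u_j^0$ is constant on $O$ for each successor $j$ of $l$, and one of these constants exceeds $c$. For that successor, $O\subset(\alpha_0,b_j)$, and hence $F_j'=0$ on $O$.

Starting from $l=k$, we obtain an infinite strictly increasing sequence of constants. This is impossible with finitely many regimes. ∎

**Remark 5.1.** Suppose that the solvency level in regime $i$ lies below the unconstrained barrier. Then a constraint that binds in any accessible regime makes the fund hold a strictly *smaller* buffer in regime $i$ than it would without regulation.

### 5.2. The case of one regime

Let $N=1$ and $m>0$. Let $\zeta_1<0<1<\zeta_2$ solve $\frac12\sigma^2\zeta(\zeta-1)+m\zeta=q$. Below its barrier $b$, the function $V^0$ is a combination of $y^{\zeta_1}$ and $y^{\zeta_2}$, with $(V^0)'(b)=1$ and $(V^0)''(b)=0$.

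In (R), the condition $V^0(\alpha_0)=0$ gives $b=\beta_0^*$. In (CI), the condition $(V^0)'(\alpha_0)=\kappa$ gives $b=\beta_2^*>\alpha_0$. These are the barriers of Avanzi et al. (2023):
$$
\beta_0^*=\alpha_0\Big(\frac{\zeta_1(\zeta_1-1)}{\zeta_2(\zeta_2-1)}\Big)^{\frac1{\zeta_2-\zeta_1}},\qquad
(\zeta_2-1)\Big(\frac{\beta_2^*}{\alpha_0}\Big)^{1-\zeta_1}+(1-\zeta_1)\Big(\frac{\beta_2^*}{\alpha_0}\Big)^{1-\zeta_2}=\kappa(\zeta_2-\zeta_1).
$$

**Corollary 5.2.** *Let $N=1$, $\delta>\mu_A>\mu_L$ and $\alpha_1\ge\alpha_0$. Write $V^R$ and $V^{CI}$ for the value functions of (R) and (CI).*

*(a) In (R), the barrier $\max\{\alpha_1,\beta_0^*\}$ is optimal. In (CI), it is optimal to inject at $\alpha_0$ and to pay dividends at $\max\{\alpha_1,\beta_2^*\}$.*

*(b) Let injections be optional, with $P=0$ and $\kappa<\infty$. If $V^{CI}(\alpha_0)\ge0$, then $V=V^{CI}$, and it is optimal always to rescue the fund. Otherwise $V=V^R$, and it is optimal never to do so.*

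*Proof.* Part (a) follows from Theorem 3.3, Lemma 3.2(b) and Theorem 5.1.

For (b), note that $V\ge\max\{V^R,V^{CI}\}$. By Lemma 3.2(b), the optimal strategy of Theorem 2.5 either never injects or never closes the fund. So $V=V^R$ or $V=V^{CI}$.

If $V^{CI}(\alpha_0)<0$, the second possibility is excluded, because $V(\alpha_0)\ge0$. If $V^{CI}(\alpha_0)\ge0$, then $V^{CI}$ is a supersolution for $P=0$, and Lemma 2.1 gives $V=V^{CI}$. ∎
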